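# Sharp Limits on Learning with Bethe Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which marginals can be matched when a graphical model is learned with the Bethe approximation. Heinemann and Globerson used the Hessian of the Bethe entropy to show that homogeneous binary marginals are unlearnable once their correlation exceeds $1/(\bar d-1)$, where $\bar d$ is the average degree. Their experiments suggested that this is tight on a toroidal grid. We show that for biased marginals the Hessian misses the true threshold on every graph that has one. We replace it with explicit outer and inner bounds for attractive binary marginals on arbitrary graphs. For homogeneous marginals these give the exact threshold on regular graphs. On every graph we determine the order of the threshold as the bias becomes extreme. Without attractiveness, we prove that deciding learnability is coNP-hard.

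Maximum likelihood learning of a graphical model reproduces the marginals of the data. When the partition function is intractable, it is often replaced by its Bethe approximation, and inference is done by belief propagation (BP). Heinemann and Globerson [1] showed that moment matching can then fail, even if the Bethe free energy is optimized exactly.

Their main closed form result [1, Lemma 3] concerns binary marginals with a common mean $\mu_v$ and a common correlation coefficient $\rho$ on the edges. For average degree $\bar d>2$, it says that learning fails if

$$\rho>\frac1{\bar d-1}.\tag{1}$$

They asked when their bounds are tight and whether better ones exist. Condition (1) detects marginals that are never a *local* optimum, whereas learning requires a *global* one. Here we analyze the global problem. Our results are:

- We give outer and inner bounds for attractive binary marginals, with no homogeneity or regularity assumption (Theorem 1). For homogeneous marginals with $\mu_v\ne\frac12$ and $L=|\log\frac{1-\mu_v}{\mu_v}|$, learning already fails when
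$$\rho\ \ge\ \frac{\sinh(L/d_*)}{\sinh(L-L/d_*)},\tag{2}$$
where $d_*\ge\bar d$ is the largest average degree of a subgraph. This strictly improves (1). Learning succeeds when $\rho$ is below the same expression with $d_*$ replaced by one plus the non-backtracking spectral radius.
- On every graph with $d_*>2$, the Hessian test finds the true threshold if and only if $\mu_v=\frac12$. As $\mu_v\to0$ the true threshold has order $\mu_v^{1-2/d_*}$, so the Hessian errs by an unbounded factor (Theorem 2).
- For general binary marginals, deciding learnability is coNP-hard and computing the Bethe approximation is NP-hard (Theorem 3).

## 1 Learning with the Bethe Approximation

Let $G=(V,E)$ be a finite simple graph with neighborhoods $N(i)$ and degrees $d_i$. The local polytope $\mathcal M_L$ consists of distributions $\mu_i$ on nodes and $\mu_{ij}$ on edges such that $\mu_{ij}$ has marginals $\mu_i,\mu_j$. With $H$ denoting entropy, the negative Bethe free energy is

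$$F(\mu;\theta)=\mu\cdot\theta+\sum_{ij\in E}H(\mu_{ij})-\sum_{i}(d_i-1)H(\mu_i).$$

Put $F(\theta)=\max_{\mu\in\mathcal M_L}F(\mu;\theta)$. Given marginals $\bar\mu\in\mathcal M_L$, Bethe learning maximizes $\bar\mu\cdot\theta-F(\theta)$. We assume throughout that $\bar\mu$ is strictly positive. Its canonical parameters are $\theta^c_i=\log\bar\mu_i$ and $\theta^c_{ij}=\log(\bar\mu_{ij}/\bar\mu_i\bar\mu_j)$.

We use the following standard fact [2, Theorems 2 and 3]. For finite $\theta$, every maximizer of $F(\cdot;\theta)$ is the vector of beliefs of a BP fixed point with positive messages.

## 2 Bethe Learnable Marginals

**Definition 1** ([1])**.** *The marginals $\bar\mu$ are learnable, written $\bar\mu\in\mathcal B_{\mathcal L}$, if they are the unique maximizer of $F(\cdot;\theta)$ for some $\theta$.*

Write $D_i=D(\mu_i\|\bar\mu_i)$ and $D_{ij}=D(\mu_{ij}\|\bar\mu_{ij})$ for the relative entropies, and set

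$$\Phi(\mu)=-F(\mu;\theta^c)=\sum_iD_i+\sum_{ij\in E}(D_{ij}-D_i-D_j).$$

The next lemma restates [1, Lemma 1].

**Lemma 1.** *$\bar\mu\in\mathcal B_{\mathcal L}$ if and only if $\Phi(\mu)>0$ for all $\mu\in\mathcal M_L\setminus\{\bar\mu\}$.*

*Proof.* For sufficiency take $\theta=\theta^c$. Conversely, let $\bar\mu$ be the unique maximizer of $F(\cdot;\theta)$. Then $F(\cdot;\theta)+\Phi$ is affine and is stationary at the relative interior point $\bar\mu$. It is therefore constant on $\mathcal M_L$. □

If all $D_i$ vanish then $\Phi=\sum D_{ij}$. So it suffices to check those $\mu$ with some $D_i>0$.

From now on variables take values in $\{0,1\}$, unless stated otherwise. Put $\lambda_i=\bar\mu_i(1)$ and

$$\phi_i(x)=\frac{x-\lambda_i}{\sqrt{\lambda_i(1-\lambda_i)}},\qquad \gamma_i=\frac{1-2\lambda_i}{\sqrt{\lambda_i(1-\lambda_i)}}.$$

Then $\phi_i^2=1+\gamma_i\phi_i$ and $\phi_i(0)\phi_i(1)=-1$, and $\gamma_i$ decreases with $\lambda_i$. The edge marginals are $\bar\mu_{ij}=\bar\mu_i\bar\mu_j(1+\rho_{ij}\phi_i\phi_j)$, where $\rho_{ij}\in(-1,1)$ is the correlation coefficient.

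We call $\bar\mu$ *attractive* if all $\rho_{ij}\ge0$. When the $\lambda_i$ are equal, any choice of $\rho_{ij}\in[0,1)$ gives positive marginals. The *flip* of $\bar\mu$ exchanges the labels 0 and 1 at every node. It preserves the correlations and learnability.

## 3 Characterizing Attractive Marginals

For $0<\lambda<\frac12$ put $L=\log\frac{1-\lambda}\lambda$, and define

$$R_\lambda(w)=\frac{\sinh(wL)}{\sinh((1-w)L)},\qquad R_{1/2}(w)=\frac w{1-w}.$$

Each $R_\lambda$ is an increasing bijection from $[0,\frac12]$ to $[0,1]$. Since $\sinh(x)/x$ increases for $x>0$, we have $R_\lambda(w)<R_{1/2}(w)$ when $\lambda<\frac12$ and $0<w<\frac12$.

For edge weights $\kappa$, the non-backtracking matrix acts on vectors indexed by directed edges:

$$(B_\kappa t)_{ij}=\kappa_{ij}\sum_{k\in N(i)\setminus j}t_{ki}.$$

We write $B$ when all weights equal 1.

**Theorem 1.** *Let $\bar\mu$ be attractive and $0<\lambda\le\frac12$. Set $w_{ij}=R_\lambda^{-1}(\rho_{ij})$ and $\kappa_{ij}=w_{ij}/(1-w_{ij})$.*

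*(a) Suppose $\lambda<\frac12$. If a nonempty $S\subseteq V$ has $\lambda_i\le\lambda$ for all $i\in S$, and the edges inside $S$ satisfy $2\sum_{ij\in E(S)}w_{ij}\ge|S|$, then $\bar\mu\notin\mathcal B_{\mathcal L}$.*

*(b) If $\lambda\le\lambda_i\le1-\lambda$ for all $i$, and $B_\kappa$ has spectral radius less than 1, then $\bar\mu\in\mathcal B_{\mathcal L}$.*

Section 3.1 reduces both parts to the case where all $\lambda_i$ equal $\lambda$. Sections 3.2 and 3.3 treat that case.

### 3.1 A Condition Using Messages

Consider BP for $\theta^c$. Up to scale, a positive message from $k$ to $i$ is $1+u_{ki}\phi_i$ with $u_{ki}\in(\phi_i(0),\phi_i(1))$. Messages into $i$ multiply by the rule

$$(1+u\phi_i)(1+v\phi_i)=(1+uv)\big(1+(u\oplus v)\phi_i\big),\qquad u\oplus v=\frac{u+v+\gamma_iuv}{1+uv}.\tag{3}$$

The operation $\oplus$ is associative and commutative with identity 0. It corresponds to multiplying likelihood ratios, so it increases in each argument. With $a_{ij}=\bigoplus_{k\in N(i)\setminus j}u_{ki}$, the BP equations read $u_{ij}=\rho_{ij}a_{ij}$. Define

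$$Z_i=\mathbb E_{\bar\mu_i}\prod_{k\in N(i)}(1+u_{ki}\phi_i),\qquad Z_{ij}=1+\frac{u_{ij}u_{ji}}{\rho_{ij}},\qquad \Psi(u)=\sum_i\log Z_i-\sum_{ij\in E}\log Z_{ij}.$$

Edges with $\rho_{ij}=0$ will only carry zero messages, and for them we set $Z_{ij}=1$. By (3), $Z_i$ can be built one message at a time. The message $u_{ji}$ contributes a factor $1+Uu_{ji}$, where $U$ is the $\oplus$-sum of the messages before it.

At a fixed point $Z_{ij}=1+a_{ij}u_{ji}$, and the beliefs satisfy

$$\frac{\mu_i}{\bar\mu_i}=\frac{\prod_k(1+u_{ki}\phi_i)}{Z_i}=\frac{(1+a_{ij}\phi_i)(1+u_{ji}\phi_i)}{Z_{ij}},\qquad \frac{\mu_{ij}}{\bar\mu_{ij}}=\frac{(1+a_{ij}\phi_i)(1+a_{ji}\phi_j)}{Z_{ij}}.$$

On substituting into $\Phi$, everything except the normalizers cancels, so $\Phi(\mu)=-\Psi(u)$. Also, $\mu=\bar\mu$ exactly when $u=0$.

**Definition 2.** *A certificate for $\bar\mu$ is a nonzero message vector $u$ with $\Psi(u)\ge0$ and $0\le u_{ij}\le\rho_{ij}a_{ij}$ on every directed edge.*

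**Lemma 2.** *Attractive marginals are unlearnable if and only if they or their flip have a certificate. A certificate $u$ yields $\mu\ne\bar\mu$ with $\Phi(\mu)\le-\Psi(u)$.*

*Proof.* Every certificate satisfies $u_{ij}\le\rho_{ij}\phi_i(1)<\phi_j(1)$, where the last inequality is $\bar\mu_{ij}(1,0)>0$. Given a certificate $u^0$, the certificates $u\ge u^0$ with $\Psi(u)\ge\Psi(u^0)$ therefore form a compact set. Choose one with the largest sum of coordinates.

Suppose $u_{ij}<\rho_{ij}a_{ij}$, and raise $u_{ij}$ to $\rho_{ij}a_{ij}$. No $a_{kl}$ decreases, and $a_{ij},a_{ji}$ do not change. As a function of $u_{ij}$, $\Psi$ equals a constant plus

$$\log\frac{1+a_{ji}u_{ij}}{1+(u_{ji}/\rho_{ij})u_{ij}},$$

which is nondecreasing because $u_{ji}/\rho_{ij}\le a_{ji}$. This contradicts maximality. So $u$ is a nonzero fixed point, and its beliefs are the required $\mu$.

Conversely, if $\bar\mu$ is unlearnable then $\Phi$ has a minimizer other than $\bar\mu$. This gives a fixed point $u\ne0$ with $\Psi(u)\ge0$. Put $u^+=\max(u,0)$ and $u^-=\min(u,0)$. We claim that

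$$\Psi(u)\le\Psi(u^+)+\Psi(u^-).\tag{4}$$

Build $Z_i(u)$ with the nonnegative messages first. These contribute $Z_i(u^+)$. A negative message $u_{ji}$ then contributes $1+Uu_{ji}$ with $U\ge a_{ij}$, since all later messages are negative. In $Z_i(u^-)$ it contributes $1+U'u_{ji}$ with $U'\le\min(U,0)$. The ratio of the two factors is thus at most $\min(1,Z_{ij}(u))$, and

$$Z_i(u)\le Z_i(u^+)Z_i(u^-)\prod_{j:\,u_{ji}<0}\min(1,Z_{ij}(u)).$$

On edges, $Z_{ij}(u)=Z_{ij}(u^+)Z_{ij}(u^-)\min(1,Z_{ij}(u))$. An edge with $Z_{ij}(u)<1$ carries exactly one negative message. This proves (4).

Since $\Psi(0)=0$, one of $u^+,u^-$ is nonzero and has $\Psi\ge0$. Monotonicity of $\oplus$ gives $u^+_{ij}\le\rho_{ij}a_{ij}(u^+)$ and $u^-_{ij}\ge\rho_{ij}a_{ij}(u^-)$. So either $u^+$ is a certificate for $\bar\mu$, or $-u^-$ is a certificate for its flip. □

**Lemma 3.** *Let $\bar\mu,\bar\mu'$ be attractive, with $\lambda_i'\le\lambda_i$ and $\rho'_{ij}\ge\rho_{ij}$ everywhere. Every certificate for $\bar\mu$ is a certificate for $\bar\mu'$. A certificate on a subgraph, extended by zeros, is a certificate on $G$.*

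*Proof.* Lowering $\lambda_i$ raises $\phi_i(1)$ and $\gamma_i$. Nonnegative messages therefore remain admissible, and by (3) and induction none of their $\oplus$-sums decreases. Hence $a_{ij}$ and $Z_i$ do not decrease. Raising $\rho_{ij}$ relaxes the constraints and does not increase $Z_{ij}$. Finally, zero messages satisfy the constraints and leave $\Psi$ unchanged. □

In particular, learnable attractive marginals remain learnable when their correlations are lowered toward zero.

### 3.2 Closed Form Bounds via Flipping

*Proof of Theorem 1(a).* On the subgraph induced by $S$, let $\bar\nu$ have all means equal to $\lambda$ and correlations $\rho_{ij}$. We evaluate its function $\Phi$ at the flip of $\bar\nu$. There $D_i=(1-2\lambda)L$. On an edge, the flip only exchanges $\bar\nu_{ij}(0,0)$ and $\bar\nu_{ij}(1,1)$. Their difference is $1-2\lambda$, and their ratio is

$$e^L\,\frac{e^L+\rho_{ij}}{1+\rho_{ij}e^L}=e^{(2-2w_{ij})L}.$$

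The equality uses $e^L\sinh((1-w)L)+\sinh(wL)=e^{(1-w)L}\sinh L$, and the same identity with $1-w$ in place of $w$. Hence

$$\Phi=(1-2\lambda)L\Big(|S|-2\sum_{ij\in E(S)}w_{ij}\Big)\le0.$$

The flip differs from $\bar\nu$, so $\bar\nu$ is unlearnable. By Lemma 2, $\bar\nu$ or its flip has a certificate. Since $\lambda_i\le\lambda<1-\lambda$ on $S$, Lemma 3 transfers it to $\bar\mu$ in either case. □

### 3.3 Inner Bounds via Hypercontractivity

On a finite probability space let $T_\rho f=\rho f+(1-\rho)\mathbb Ef$, with $0\le\rho\le1$. Call $T_\rho$ *$(p,q)$-contractive* if $\|T_\rho f\|_q\le\|f\|_p$ for all $f$. When all $\lambda_i$ are equal, $T_{\rho_{ij}}$ is conditional expectation across the edge $ij$.

**Lemma 4.** *Let $\bar\mu$ be attractive with all $\lambda_i$ equal. Suppose there are weights $s_{ij}>0$ on directed edges with $\sum_{j\in N(i)}s_{ij}<1$ for all $i$, such that each $T_{\rho_{ij}}$ is $(p,q)$-contractive for $p=1/(1-s_{ij})$ and $q=1/s_{ji}$. Then $\bar\mu\in\mathcal B_{\mathcal L}$.*

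*Proof.* Let $f_i=\mu_i/\bar\mu_i$. For $\alpha,\alpha'>0$, Jensen's inequality gives

$$\alpha D_i+\alpha'D_j-D_{ij}=\mathbb E_{\mu_{ij}}\log\frac{\bar\mu_{ij}f_i^\alpha f_j^{\alpha'}}{\mu_{ij}}\le\log\mathbb E_{\bar\mu_{ij}}\big[f_i^\alpha f_j^{\alpha'}\big].\tag{5}$$

Take $\alpha=1/p$ and $\alpha'=1-1/q$. By Hölder's inequality the last expectation is at most $\|T_{\rho_{ij}}f_i^{1/p}\|_q\le1$. Summing over edges gives $\Phi\ge\sum_i(1-\sum_js_{ij})D_i$, and Lemma 1 applies. □

On an irregular graph the exponents vary from edge to edge, so we need bounds for all pairs $(p,q)$.

**Lemma 5.** *Let the space have smallest atom $\lambda\le\frac12$, and let $1<p<q<\infty$. Then $T_\rho$ is $(p,q)$-contractive under either of these conditions:*

*(i) $\rho\le R_\lambda\big(\frac\kappa{1+\kappa}\big)$, where $\kappa=\sqrt{(p-1)/(q-1)}$.*

*(ii) $\rho\le\frac14\lambda^{1/p-1/q}$, and both $\lambda^{1-1/p}$ and $\lambda^{1/q}$ are at most $\frac14$.*

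The proof is in Appendix A.

*Proof of Theorem 1(b).* The hypothesis is invariant under flipping. By Lemmas 2 and 3 we may therefore lower all $\lambda_i$ to $\lambda$. We may then raise the correlations slightly, so that all are positive and the spectral radius is still below 1.

The vector $t=\sum_{n\ge0}B_\kappa^n\kappa$ is positive and satisfies $t_{ij}=\kappa_{ij}(1+\sum_{k\in N(i)\setminus j}t_{ki})$. Set

$$s_{ij}=\frac{t_{ji}}{1+\sum_{k\in N(i)}t_{ki}}.$$

Then $\sum_js_{ij}<1$ and $s_{ij}/(1-s_{ij})=\kappa_{ij}t_{ji}/t_{ij}$. The exponents in Lemma 4 thus satisfy $(p-1)/(q-1)=\kappa_{ij}^2<1$. Lemma 5(i) gives contractivity at $R_\lambda(w_{ij})=\rho_{ij}$, as required. □

The same bounds hold for Potts-type marginals on larger alphabets.

**Corollary 1.** *Let $\pi$ be a positive distribution on a finite alphabet with smallest atom $\lambda\le\frac12$. Let $\bar\mu_i=\pi$ and $\bar\mu_{ij}(x,y)=\rho_{ij}\pi(x)\delta_{xy}+(1-\rho_{ij})\pi(x)\pi(y)$, with $0<\rho_{ij}<1$. Then Theorem 1 holds with the conditions on $\lambda_i$ omitted.*

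*Proof.* For (b), Lemma 4 and the choice of $s$ apply unchanged. For (a), let $\hat x\in\{0,1\}$ indicate whether $x$ equals a fixed letter of mass $\lambda$. The variables $\hat X_i$ have binary marginals $\bar\nu$ with the same correlations, so some $\nu\ne\bar\nu$ has $\Phi\le0$. Multiply each table of $\bar\mu$ by the corresponding ratio $\nu/\bar\nu$, evaluated at the indicators. The result is locally consistent, because the law of $\hat X_j$ given $X_i$ depends only on $\hat X_i$. All relative entropies are unchanged. □

### 3.4 The Homogeneous Case

We now take $\lambda_i=\lambda$ and $\rho_{ij}=\rho\in[0,1)$ everywhere. In the notation of [1], $\mu_v=\lambda$ and $\mu_e=\lambda^2+\rho\lambda(1-\lambda)$. By flipping we may assume $\lambda\le\frac12$.

Let $\beta$ be the spectral radius of $B$, let $\Delta$ be the maximum degree, and let $d_*=\max_{S\neq\emptyset}2|E(S)|/|S|$. If $d_*\le2$ then each component has at most one cycle, so $\beta\le1$ and every $\rho$ is learnable.

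**Theorem 2.** *Suppose $d_*>2$. There is a threshold $\rho_G(\lambda)$, nondecreasing in $\lambda\in(0,\frac12]$, such that the marginals are learnable for $\rho<\rho_G(\lambda)$ and unlearnable for $\rho>\rho_G(\lambda)$. Moreover:*

*(a) $R_\lambda\big(\frac1{\beta+1}\big)\le\rho_G(\lambda)\le R_\lambda\big(\frac1{d_*}\big)$. On a $d$-regular graph both sides equal $R_\lambda(1/d)$.*

*(b) $\rho_G(\frac12)=1/\beta$, while $\rho_G(\lambda)<1/\beta$ for every $\lambda<\frac12$.*

*(c) For all sufficiently small $\lambda$,*
$$4^{-\Delta-2}\,\lambda^{1-2/d_*}\ \le\ \rho_G(\lambda)\ \le\ \Big(\frac\lambda{1-\lambda}\Big)^{1-2/d_*}.$$

*Proof.* Existence and monotonicity of the threshold follow from Lemmas 2 and 3. For $\lambda<\frac12$, the two parts of Theorem 1 force $\beta+1\ge d_*>2$ and give (a). For $\lambda=\frac12$, Theorem 1(b) gives the lower bound $1/\beta$, and the upper bound in (a) will follow from (b).

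(b) Deleting a leaf does not change the nonzero spectrum of $B$. So $\beta$ is attained on a connected subgraph of minimum degree at least 2. As $\beta>1$, this subgraph is not a cycle. It therefore has a node of degree at least 3, and its non-backtracking matrix is irreducible (see, e.g., [3, Section 4.3]). By Lemma 3 we may work on this subgraph.

Let $t>0$ be its Perron vector and take $u=\varepsilon t$. Let $e_n(i)$ be the $n$th elementary symmetric polynomial in $(t_{ki})_{k\in N(i)}$. The eigenvector equation gives $\sum_ie_2(i)=\beta\sum_{ij\in E}t_{ij}t_{ji}$. Since $\mathbb E\phi^3=\gamma$,

$$\Psi(\varepsilon t)=\varepsilon^2\Big(\beta-\frac1\rho\Big)\sum_{ij\in E}t_{ij}t_{ji}+\gamma\varepsilon^3\sum_ie_3(i)+O(\varepsilon^4).$$

If $\rho>1/\beta$, then for small $\varepsilon$ we have $\Psi>0$ and $\rho a_{ij}=\rho\beta u_{ij}+O(\varepsilon^2)\ge u_{ij}$. So $u$ is a certificate, and $\rho_G\le1/\beta$.

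Now let $\rho=1/\beta$ and $\lambda<\frac12$, so that $\gamma>0$. The cubic term makes $\Psi>0$. By (3), $v\oplus v'\ge v+v'$ whenever $v,v'\ge0$ and $v+v'\le\gamma$. Hence $a_{ij}\ge\beta u_{ij}$ for small $\varepsilon$, and $u$ is again a certificate. Lemma 2 gives $\mu$ with $\Phi(\mu)<0$. This strict inequality survives a small decrease of $\rho$.

(c) The upper bound follows from (a) and $R_\lambda(w)\le e^{-(1-2w)L}$.

For the lower bound, note that any $n$ edges touch at least $2n/d_*$ nodes. By the max-flow min-cut theorem there are $s^0_{ij}\ge0$ with $s^0_{ij}+s^0_{ji}=2/d_*$ and $\sum_js^0_{ij}\le1$. Define $\varepsilon$ by $\lambda^\varepsilon=\frac14$, and set

$$s_{ij}=(1-(\Delta+1)\varepsilon)s^0_{ij}+\varepsilon.$$

For small $\lambda$ we have $s_{ij}\ge\varepsilon$ and $\sum_js_{ij}<1$, and also

$$0<1-s_{ij}-s_{ji}\le1-2/d_*+(\Delta+1)\varepsilon.$$

Lemmas 4 and 5(ii) complete the proof. □

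The theorem has the following consequences.

- The Hessian determinant is a nonzero multiple of $\det(I-\rho B)$ [4]. So the Hessian of the Bethe entropy stays negative definite for $0\le\rho<1/\beta$. For biased marginals, the Hessian test misses the whole interval $(\rho_G(\lambda),1/\beta)$.
- Inner bounds that require a unique stable BP fixed point cannot be tight either. On a $d$-regular graph with $\lambda<\frac12$ and $\rho=\rho_G$, the flip is a second minimizer of $\Phi$. The linearization of BP there has spectral radius $\rho(d-1)<1$. This second stable fixed point therefore persists at slightly smaller, learnable values of $\rho$.

## 4 Hardness for General Marginals

It is natural to ask for an efficient test that covers correlations of both signs. None exists unless P = NP.

**Theorem 3.** *Deciding whether rational binary marginals belong to $\mathcal B_{\mathcal L}$ is coNP-hard. This holds even when all $\lambda_i=\frac15$, the marginals come from a joint distribution, and $\bar\mu$ is a strict local maximizer of $F(\cdot;\theta^c)$. On these instances it is NP-hard to distinguish $F(\theta^c)\ge1$ from $F(\theta^c)=0$.*

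The proof is in Appendix B. The last assertion confirms the hardness anticipated in [1, Section 1.3].

## 5 Related Work

The Hessian obstruction was found in [1] and by Pitkow, Ahmadian and Miller [5]. Watanabe and Fukumizu [4] related it to non-backtracking walks. Conditions for uniqueness [6] or restricted convexity [7] give inner bounds, and the value $\rho_G(\frac12)=1/\beta$ already follows from [4, 6]. Recent work [3] describes the number and topology of BP fixed points.

Koehler [8], building on Dembo and Montanari [9], identified the global Bethe optimum of ferromagnets whose fields all have one sign. The ascent step in Lemma 2 adapts his argument. For homogeneous marginals the canonical field at $i$ is proportional to $1-d_iR_\lambda^{-1}(\rho)$. These results therefore yield the threshold on regular graphs, and bounds in terms of the extreme degrees otherwise. The regular Potts case, and its link to operator norms, appears in [10]. Our contribution concerns irregular graphs and inhomogeneous marginals, where the fields have mixed signs. The coordinates $(\rho,\gamma)$ are familiar from loop expansions [11].

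The entropy form (5) of hypercontractivity is standard [12]. Lemma 5(i) starts from the $(p,2)$ inequality of Latała, Oleszkiewicz and Wolff [13, 14, 15]. Cao et al. [16] characterize the optimal two-point constants by a system of equations, which reappears as (8) below. We use their device of critical extremizers, and Wolff's observation that extremizers take two values. The added step is a comparison of all pairs $(p,q)$ with the same ratio $(p-1)/(q-1)$. Lemma 5(ii) is an explicit estimate of the type proved in [14].

Stationary points of the Bethe free energy can be approximated efficiently on sparse graphs [17], and so can its optimal value for attractive models [18]. Theorem 3 complements these algorithms. Its inequality (11) refines one of Ordentlich and Weinberger [19].

## 6 Illustrating the Bounds

The experiments of [1] use the $3\times3$ torus, which is 4-regular. With $\sigma=\sqrt{\mu_v(1-\mu_v)}$, the exact threshold simplifies to $\sigma/(1+\sigma)$.

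| $\mu_v$ | 0.5 | 0.2 | 0.1 | 0.01 |
|---|---|---|---|---|
| Hessian bound on $\rho$ | 1/3 | 1/3 | 1/3 | 1/3 |
| Exact threshold | 1/3 | 2/7 | 3/13 | ≈ 0.090 |

The point $(\mu_v,\mu_e)=(0.1,\,0.035)$ has $\rho=5/18$ and passes the Hessian test. Yet at its flip

$$\Phi=0.8\,\big[18\log(0.835/0.035)-27\log9\big]\approx-1.78.$$

So the Hessian bounds are not tight on this graph, contrary to what those experiments suggested.

For an irregular example take the complete bipartite graph $K_{3,9}$, where $d_*=4.5$ and $\beta=4$. At $\mu_v=0.1$, condition (1) gives $\rho_G\le2/7$ and the full Hessian test gives $\rho_G\le1/4$. Theorem 2 gives $0.161<\rho_G<0.191$.

## 7 Discussion

For biased attractive marginals, learning can fail because a distant optimum overtakes $\bar\mu$ while $\bar\mu$ is still locally optimal. BP started near $\bar\mu$ then appears to match the moments. The graph parameter that controls failure changes with the bias. It is the growth rate of non-backtracking walks for balanced variables, and the density of the densest subgraph for rare events.

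Two questions remain open. On irregular graphs at intermediate bias we bracket $\rho_G$ but have no closed formula for it. Also, the reduction in Theorem 3 uses unbounded degrees, so it leaves the bounded degree case unsettled.

## A Proof of Lemma 5

It suffices to consider $f\ge0$. We have $T_{\rho\rho'}=T_\rho T_{\rho'}$, and contractivity is preserved when $\rho$ decreases. By duality, $(p,q)$-contractivity is equivalent to $(q',p')$-contractivity, where primes on exponents denote conjugates.

We use two elementary facts. The function $\ell(x)=\coth x-1/x$ increases on $(0,\infty)$. For $1<p<q\le2$ and $c,\rho>0$,

$$t^{2-p}(c+\rho t)^{q-2}=t^{q-p}\Big(\frac t{c+\rho t}\Big)^{2-q}\quad\text{strictly increases in }t>0.\tag{6}$$

### A.1 Part (i)

Write $r(\kappa)=R_\lambda(\kappa/(1+\kappa))$, so that $r(\kappa)\le\kappa$ on $(0,1]$. We use the following published result [13, 14], as stated in [15, Theorem 10.18]. For $\lambda=\frac12$ it is Bonami's inequality.

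> (LO) If the smallest atom is $\lambda$, $1<p\le2$ and $\rho^2\le r(p-1)$, then $T_\rho$ is $(p,2)$-contractive.

**The case $p\le2\le q$.** Let $S(x)=\sinh(x)/x$, with $S(0)=1$, and $w=e^\tau/(1+e^\tau)$. Differentiation gives

$$\frac d{d\tau}\log r(e^\tau)=\frac{S(L)}{S(wL)\,S((1-w)L)}.$$

Since $(\log S)'=\ell$ increases, this derivative is nondecreasing for $\tau\le0$. Hence

$$r(s)r(t)\ge r(\sqrt{st})^2\qquad(0<s,t\le1).\tag{7}$$

Composing (LO) with its dual gives contractivity for $\rho^2\le r(p-1)\,r(1/(q-1))$. By (7), this covers $\rho\le r(\kappa)$.

**Reduction to an extremizer.** By duality, only $p<q<2$ remains. Put $k=\kappa^2$. Let $\rho$ be the largest number such that $T_\rho$ is $(1+k\sigma,1+\sigma)$-contractive for all $\sigma\in[q-1,1]$. We show that $\rho^2\ge r(k)$. This suffices, since $r(k)\ge r(\kappa)^2$ by (7).

Suppose that $\rho^2<r(k)\le k$. For $\rho_n\downarrow\rho$, choose $\sigma_n$ and a violating function $f_n\ge0$ of mean 1. Uniformly over these parameters and small $h$ of mean zero,

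$$\|1+\rho_nh\|_{1+\sigma}-\|1+h\|_{1+k\sigma}=\tfrac\sigma2(\rho_n^2-k)\,\mathbb Eh^2+O(\|h\|_\infty^3).$$

So the $f_n$ stay away from the constant function. A subsequence converges to a pair $(\sigma,f)$ for which equality holds and $f$ is nonconstant. Then $\rho>0$. Also $\sigma<1$, by (LO) and because $\|T_\rho f\|_2$ strictly increases with $\rho$.

Rename $p=1+k\sigma$ and $q=1+\sigma$. Put $g=T_\rho f$ and scale so that $\|f\|_p=\|g\|_q=1$. Optimality of $f$ gives $T_\rho(g^{q-1})\le f^{p-1}$, with equality where $f>0$. The left side is positive, so $f>0$ and equality holds everywhere.

Thus all values $t$ of $f$ solve one equation $\rho(c+\rho t)^{q-1}+c'=t^{p-1}$ with $c>0$. By (6) and Rolle's theorem, $f$ takes exactly two values.

Let $\xi=1$ where $f$ is larger and $\xi=-1$ elsewhere. Choose $H\in\mathbb R$ with $\Pr(\xi=\pm1)\propto e^{\mp H}$, and define

$$\Gamma(z)=\log\frac{\cosh(z-H)}{\cosh H},\qquad \Lambda(\alpha,z)=\Gamma(\alpha z)-\alpha\Gamma(z),\qquad D(z)=z\Gamma'(z)-\Gamma(z).$$

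Then $f^p=e^{x\xi-\Gamma(x)}$ and $g^q=e^{y\xi-\Gamma(y)}$ for some $x,y>0$. Put $a=1/p$ and $b=1/q$, so that $\frac12<b<a<1$. The identities $\mathbb Ef=\mathbb Eg$ and $\mathbb Ef^{p-1}=\mathbb Eg^{q-1}$ become

$$\Lambda(a,x)=\Lambda(b,y),\qquad\Lambda(1-a,x)=\Lambda(1-b,y).\tag{8}$$

We have $\partial_p\log\|f\|_p=D(x)/p^2$, and similarly for $g$. Increasing $\sigma$ creates no violation, so

$$b(1-b)D(y)\le a(1-a)D(x).\tag{9}$$

**Conditions (8) and (9) are incompatible.** For $z>0$ let $h(t)=\Gamma(z/2+t)-\Gamma(z/2-t)$. Then $h(0)=0$, and for $t>0$ the derivative $h''(t)$ has the sign of $2H-z$. Therefore, for $\frac12<\alpha<1$, both

$$\Lambda(\alpha,z)-\Lambda(1-\alpha,z)=h\big((2\alpha-1)\tfrac z2\big)-(2\alpha-1)h\big(\tfrac z2\big)\quad\text{and}\quad\Lambda_\alpha\big(\tfrac12,z\big)=\tfrac z2h'(0)-h\big(\tfrac z2\big)$$

have the sign of $z-2H$. Subscripts denote partial derivatives. By (8), $x-2H$ and $y-2H$ have the same sign.

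For $0<\alpha<1$ put $\delta=\Gamma'(z)-\Gamma'(\alpha z)>0$. Then $\Lambda_z=-\alpha\delta$ and $\Lambda_\alpha=D(z)-z\delta$. The subtraction formula for $\tanh$ gives $\Gamma''(z)/\delta=\coth((1-\alpha)z)-\Gamma'(z)$. Set $v=-\Lambda_\alpha/\Lambda_z$ and $K=D(z)/\Gamma''(z)>0$. It follows that

$$\alpha v(\alpha,z)=K\big[\coth((1-\alpha)z)-\coth(z/2)\big]+e(z),\tag{10}$$

where $e(z)=\frac12v(\frac12,z)$ has the sign of $z-2H$.

The function $\Lambda(\alpha,\cdot)$ decreases from 0 to $(1-\alpha)\log\Pr(\xi=1)$, and for $\alpha\le a$ this limit is below $\Lambda(a,x)$. So the equation $\Lambda(\alpha,z(\alpha))=\Lambda(a,x)$ defines a smooth curve on $[b,a]$, with $z(b)=y$, $z(a)=x$ and $z'=v(\alpha,z)$. By (10), $z'>0$ whenever $z\ge2H$.

If $y\ge2H$, the curve stays in $z\ge2H$. Strict convexity of $t\mapsto t\coth(tz)$ gives

$$\alpha(1-\alpha)\big[v(\alpha,z)+v(1-\alpha,z)\big]=K\big[(1-\alpha)\coth((1-\alpha)z)+\alpha\coth(\alpha z)-\coth\tfrac z2\big]+e(z)>0.$$

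Hence

$$\frac d{d\alpha}\Lambda(1-\alpha,z(\alpha))=\Lambda_z(1-\alpha,z)\big[v(\alpha,z)+v(1-\alpha,z)\big]<0,$$

which contradicts the second equation in (8).

If $y<2H$, then $x<2H$, so the curve never reaches $2H$. Using $D'/D=z/K$ and (10),

$$\alpha\frac d{d\alpha}\log\big[\alpha(1-\alpha)D(z(\alpha))\big]=z\big[\ell((1-\alpha)z)-\ell(z/2)\big]+\frac{z\,e(z)}K<0.$$

This contradicts (9). □

### A.2 Part (ii)

By duality and composition through $L^2$, it suffices to treat $q\le2$ and $\rho=\frac12\lambda^{1/p-1/q}$, assuming only $\lambda^{1-1/p}\le\frac14$.

Let $f\ge0$ have mean 1, and put $N=\|f\|_p\ge1$. Then $f\le A:=N\lambda^{-1/p}$. Define $\psi_p(t)=t^p-1-p(t-1)$ and $\chi(t)=\psi_q(1-\rho+\rho t)$.

Comparing second derivatives shows $\psi_q(1+s)\le s^q$ for $s\ge0$, so $\chi(A)\le(\rho A)^q$. Also $\psi_p(A)\ge A^p-pA\ge A^p/2$. Therefore $C:=\chi(A)/\psi_p(A)\le N^{q-p}$.

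The function $\chi-C\psi_p$ has a double zero at 1 and a zero at $A$. By (6) it is first concave and then convex, with the change occurring between 1 and $A$. It is thus nonpositive on $[0,A]$, and

$$\|T_\rho f\|_q^q-1=\mathbb E\chi(f)\le C\,\mathbb E\psi_p(f)\le N^{q-p}(N^p-1)\le N^q-1.\qquad\square$$

## B Proof of Theorem 3

**A scalar inequality.** Parametrize a node marginal by $\mu(1)=(1+3y)/5$, with $y\in[-\frac13,\frac43]$. Let $D(y)$ be its relative entropy with respect to the Bernoulli$(\frac15)$ law. Let $K=\frac35\log4\approx0.83$, and let $\langle y\rangle$ be the distance from $y$ to $\{0,1\}$.

The function $D(y)-Ky^2$ has double zeros at 0 and 1, and its fourth derivative is at least $32(3/5)^4>4$. The Hermite remainder formula bounds it below by $y^2(1-y)^2/6$. Thus

$$D(y)\ge K\big(y^2+\langle y\rangle^2/24\big).\tag{11}$$

**The construction.** We reduce from positive 1-in-3 SAT, which is NP-complete [20]. Take $m$ clauses, each on three distinct variables among $Y_1,\dots,Y_{n-1}$, with every variable occurring. Add a variable $Y_0$. For a clause $C=\{a,b,c\}$ put $g_C(Y)=Y_a+Y_b+Y_c-Y_0$. The instance is satisfiable exactly when all $g_C$ vanish at some nonzero $Y\in\{0,1\}^n$. Define a symmetric matrix $A$ by

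$$Y^\top AY=|Y|^2-\frac1{4m}\sum_Cg_C(Y)^2.$$

Since $g_C(Y)^2\le4|Y|^2$, we have $0\preceq A\preceq I$.

Let $\eta_0=1/(2n(4m+100))$ and $M=25n^2/\eta_0$. In polynomial time, compute a rational $K'=(1+\eta)K<1$ with $\eta_0/2\le\eta\le\eta_0$. Take the complete graph on $n$ blocks of $M$ nodes. For distinct nodes $i,j$ in blocks $a,b$, set

$$\lambda_i=\tfrac15,\qquad\rho_{ij}=\frac{8K'}{9M}A_{ab}.$$

Here $\phi_i\in\{-\frac12,2\}$ and $|\rho_{ij}|\le1/M$, so $\bar\mu$ is positive and rational.

To realize $\bar\mu$ by a joint distribution, let $\zeta=\sqrt{8K'/(9M)}\,A^{1/2}\omega$ for a uniform sign vector $\omega$. Then $|\zeta_a|\le\sqrt{n/M}<\frac12$. Given $\zeta$, draw all nodes independently, using the law $\bar\mu_i(1+\zeta_a\phi_i)$ in block $a$.

For $\mu\in\mathcal M_L$ with node parameters $y_i$, let $Y_a$ be their average over block $a$. Since $\mathbb E_{\mu_i}\phi_i=\frac32y_i$,

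$$Q:=\sum_{ij\in E}\rho_{ij}\,\mathbb E_{\mu_i}\phi_i\,\mathbb E_{\mu_j}\phi_j=K'M\,Y^\top AY-\frac{K'}M\sum_a\sum_{i\in a}A_{aa}y_i^2.$$

Apply (5) with $\alpha=\alpha'=1$, and use $\log(1+x)\le x$. This gives

$$\Phi\ge\sum_iD(y_i)-Q\ge\sum_iD(y_i)-K'M\,Y^\top AY.\tag{12}$$

Near $\bar\mu$, (11) and (12) give $\Phi\ge K(\frac1{24}-\eta)\sum_iy_i^2$. So $\bar\mu$ is a strict local maximizer of $F(\cdot;\theta^c)$.

**Unsatisfiable instances.** By Cauchy–Schwarz, $(y_i-Y_a)^2+\langle y_i\rangle^2/24\ge\langle Y_a\rangle^2/25$. Let $Y^*$ be a nearest point of $\{0,1\}^n$ to $Y$. Then (11) and (12) give

$$\frac\Phi{KM}\ge\frac{|Y-Y^*|^2}{25}+\frac1{4m}\sum_Cg_C(Y)^2-\eta|Y|^2.\tag{13}$$

There are three cases.

- If $Y^*\ne0$, some clause has $1\le|g_C(Y^*)|\le|g_C(Y)|+2|Y-Y^*|$. By Cauchy–Schwarz the first two terms of (13) sum to at least $1/(4m+100)$. Since $|Y|^2<2n$, we get $\Phi>0$.
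- If $Y^*=0$ and $Y\ne0$, then (13) is positive because $\eta<1/25$.
- If $Y=0$, then (12) gives $\Phi\ge\sum_iD_i$.

Hence $\bar\mu\in\mathcal B_{\mathcal L}$ and $F(\theta^c)=0$.

**Satisfiable instances.** Let $Y\in\{0,1\}^n$ be a nonzero solution. Set $y_i=Y_a$ on block $a$, and take $\mu_{ij}=\mu_i\mu_j$. Then $\sum_iD_i=KM|Y|^2$ and $Q\ge K'M|Y|^2-n$. Also

$$D_{ij}-D_i-D_j=-\mathbb E_{\mu_{ij}}\log(1+\rho_{ij}\phi_i\phi_j).$$

Since $-\log(1+x)\le-x+x^2$ for $|x|\le\frac12$,

$$\Phi\le\sum_iD_i-Q+16\sum_{ij\in E}\rho_{ij}^2\le-\eta KM+n+8n^2\le-1,$$

where the last step uses $\eta KM\ge10n^2$. Hence $\bar\mu\notin\mathcal B_{\mathcal L}$ and $F(\theta^c)\ge1$. □
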